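# How Many Passes of Prewhitening? Minimax Rates for Iterated Linear Smoothers With Autocorrelated Errors

Claude

*Autonomous unpublished manuscript*

---

Prewhitening estimators of a regression function alternate between smoothing against the regressor and filtering in time. We determine, up to constants that do not depend on $k$, the minimax risk among all linear procedures that smooth at most $k$ times in succession. The setting has iid regressors, a Hölder class of regression functions, and errors independent of the regressors. The error spectral density is known, bounded, and piecewise monotone, and some negative power of it is integrable. The risk is the $k$th iterate of an explicit scalar map. For overdifferenced errors, each additional pass improves the exponent of the rate, and of order $\log\log T$ passes are necessary and sufficient to match the best linear estimator. For invertible MA(1) errors with negative autocorrelation, we find how close to the unit circle the root can be before two-step linear methods lose the generalized least squares rate.

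KEY WORDS: Iterated estimator; Local polynomial; Minimax lower bound; Noninvertible process; Prewhitening.

---

## 1. INTRODUCTION

Let observations follow

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T,\tag{1}$$

where the $X_t\in[0,1]^d$ are iid, $m$ has Hölder smoothness $q$, and the stationary errors are independent of the regressors. Write $\operatorname{cov}(u_s,u_t)=\int e^{2\pi \mathrm i(s-t)\lambda}f(\lambda)\,d\lambda$, with frequency integrals taken over $[-1/2,1/2]$. Conventional smoothing has mean squared error of order $T^{-\beta}$, where $\beta=2q/(2q+d)$.

Xiao, Linton, Carroll, and Mammen (2003) reduced the variance by smoothing once, filtering the residuals, and smoothing again. Suppose the errors have autoregressive coefficients $a_j$ and innovation variance $\sigma_\varepsilon^2$. Their Section 4 replaces the variance factor $\operatorname{var}(u_t)$ by one approaching the generalized least squares (GLS) factor $\sigma_\varepsilon^2/\sum_{j\ge0}a_j^2=(\int 1/f)^{-1}$. They observed that the gain can be arbitrarily large, expected the GLS factor to be the limit for "this sort of method," and recommended iteration for finite-sample improvement. These remarks raise two questions. How large a gain can two steps deliver at a given sample size, and what does each further step add?

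Later constructions include those of Su and Ullah (2006), Linton and Mammen (2008), Martins-Filho and Yao (2009), and Geller and Neumann (2018). They improve the variance constant at the usual rate. Yang (2001) obtained minimax rates for random designs with dependent errors, in a regime where dependence does not improve the rate. Faster rates under antipersistent errors are known for fixed designs (e.g., Caron, Dedecker, and Michel 2021). We know of no lower bound in this literature that depends on the number of steps.

Our answer is given by the recursion

$$H(\eta)=\Big(\int\frac{d\lambda}{f(\lambda)+\eta}\Big)^{-1},\qquad \Phi(\eta)=\Big(\frac{H(\eta)}{T}\Big)^{\beta},\qquad R_0=1,\quad R_k=\Phi(R_{k-1}).\tag{2}$$

Under the conditions on $f$ in Section 3, the best linear procedure with $k$ smoothing passes estimates $m-\int m$ with maximal risk of order $R_k$. The lower bound allows arbitrary linear smoothers and arbitrary nonrandom filters, in any number within each pass. For example, if $u_t=\varepsilon_t-\varepsilon_{t-1}$, $q=2$, and $d=1$, then the best rates with one, two, and three passes are

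$$T^{-4/5},\qquad T^{-28/25},\qquad T^{-156/125}.$$

No fixed number of passes reaches the limit $T^{-4/3}$.

The closest ideas come from other fields. Treating the current estimation error as added white noise underlies turbo equalization (Tüchler, Koetter, and Singer 2002) and vector approximate message passing (Rangan, Schniter, and Fletcher 2019), and (2) resembles their state evolution. Celentano, Montanari, and Wu (2020) proved iteration-by-iteration lower bounds for first-order methods with Gaussian data matrices. Bounding the risk of all estimators of a given degree is the approach of Schramm and Wein (2022). Montanari and Wein (2022) and Fu, Jones, Sohn, and Wein (2026) used it to match the limiting error of message passing in a spiked matrix model. In our problem the underlying random object is the time order of the design, the risk tends to zero, and the aim is the exact rate at each degree.

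Section 2 defines the class of procedures and constructs an estimator. Section 3 states the assumptions and the matching bounds. Section 4 works out how many passes are needed, Section 5 tabulates exponents, and Section 6 concludes. The Appendix contains the proofs.

## 2. ESTIMATION METHOD

### 2.1 Motivation and the Class of $k$-Pass Estimators

Let $\mathcal X=\{X_1,\dots,X_T\}$ be the design as an unordered set. A *smoother* sends $z\in\mathbb R^T$ to the function

$$(Sz)(x)=T^{-1}\sum_{t=1}^T\ell(x,X_t;\mathcal X)\,z_t,$$

where $\ell$ is measurable, integrable in $x$, and otherwise arbitrary. Local polynomials, splines, series, and nearest neighbors all qualify, with tuning constants that may depend on $\mathcal X$. A *filter* is any nonrandom $T\times T$ matrix. Both may depend on $f$, $q$, and the design density. A *$k$-pass estimator* is a finite sum of terms

$$S_lF_lS_{l-1}F_{l-1}\cdots S_1F_1Y,\qquad l\le k,\tag{3}$$

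in which the inner smoothers are evaluated at $X_1,\dots,X_T$. Different terms may use different smoothers and filters.

The conventional local polynomial estimator uses one pass. The estimators $\tilde m$ and $\tilde m_{\rm eff}$ of Xiao et al. use two, when their coefficients are nonrandom (for instance, the true ones) and unavailable terms at the ends of the sample are set to zero. Each iteration adds a pass.

The lower bound holds for a larger class. A linear estimator $\sum_t w_t(x)Y_t$ has *order at most $D$* if every weight is a sum of functions, each depending only on $x$, $\mathcal X$, and the regressors at $D$ or fewer fixed times. Expanding (3) shows that a $k$-pass estimator has order at most $2k-1$.

The following heuristic explains (2). If a pilot estimate has mean squared error $\eta$, then its errors at successive iid regressors look like white noise. The residuals therefore have approximate spectrum $f+\eta$. The GLS factor for that spectrum is $H(\eta)$, and smoothing at noise level $H(\eta)$ gives risk $\Phi(\eta)$.

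### 2.2 The Estimator

If $k>\bar k=\lceil\log\log T/\log(1/\beta)\rceil$, replace $k$ by $\bar k$. Take disjoint consecutive time blocks of lengths $T_j=\lfloor 2^{j-k-1}T\rfloor$, $j=1,\dots,k$. For a sufficiently large constant $A$, put

$$\rho_0=1,\qquad \rho_j=A\{H(\rho_{j-1})/T_j\}^\beta,$$

and let $h_j$ be the largest power of $1/2$ with $h_j^{2q}\le\rho_j/A$. Starting from $\hat m_0=0$, pass $j$ has three steps.

1. Form the vector $r$ of residuals $Y_t-\hat m_{j-1}(X_t)$ in block $j$.

2. Let $M$ be the covariance matrix of the errors in that block plus $\rho_{j-1}I$. Compute
$$v=\frac{M^{-1}\mathbf 1}{\mathbf 1'M^{-1}\mathbf 1},\qquad G=M^{-1}-\frac{M^{-1}\mathbf 1\mathbf 1'M^{-1}}{\mathbf 1'M^{-1}\mathbf 1}.$$

3. For $t=1,\dots,T$, form the pseudo-responses
$$\hat m_{j-1}(X_t)+v'r+\frac{T}{\operatorname{tr}G}(Gr)_t,$$
with $(Gr)_t=0$ outside the block. Obtain $\hat m_j$ by fitting to them a least squares polynomial of degree $p=\lceil q\rceil-1$ on each dyadic cube of side $h_j$.

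To guard against a degenerate design, let $\varphi$ be the vector of monomials of degree at most $p$ in the rescaled coordinates of a cube, extended by zero. Put $\Gamma=(Th_j^d)^{-1}\sum_t\varphi(X_t)\varphi(X_t)'$. Fix $c_0>0$ such that the eigenvalues of $E\Gamma$ always lie in $[2c_0,1/(2c_0)]$. Let $\mathcal E$ be the event that those of $\Gamma$ lie in $[c_0,1/c_0]$ for every cube used. Outside $\mathcal E$, set all smoothers to zero. Because $\mathcal E$ depends only on $\mathcal X$, $\hat m_k$ is a $k$-pass estimator.

## 3. MAIN RESULTS

Let $\mathcal M$ be the class of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,p$ are bounded by 1 and whose derivatives of order $p$ are $(q-p)$-Hölder with constant 1. Fix $B\ge1$ and $\alpha\in(0,1]$. We use the following assumptions.

1. The $X_t$ are iid with a density between $1/B$ and $B$, and are independent of $\{u_t\}$.
2. The errors have mean zero and are covariance stationary, with $f\le B$ and $\int f^{-\alpha}\le B$.
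3. The frequency interval can be divided into at most $B$ intervals on each of which $f$ is monotone.

Every nondegenerate stationary ARMA process, invertible or not, satisfies assumptions 2 and 3 for some $B$ and $\alpha$. Throughout, $c$, $C$, $T_0$, and the constants implicit in $\asymp$ are positive and depend only on $(q,d,\alpha,B)$. In particular, $f$ and $k$ may vary with $T$. For $T\ge B+1$, the sequence $R_k$ decreases to a limit $R_\infty>0$.

Since $R_k$ can be smaller than $1/T$, the overall level of $m$ needs separate treatment. Write $g^\circ=g-\int g$, and define

$$\mathcal R(\hat m)=\sup_{m\in\mathcal M}E\int(\hat m^\circ-m^\circ)^2 .$$

A lower bound for $\mathcal R$ is also a lower bound for the maximal mean integrated squared error.

*Theorem 1.* Under assumptions 1 and 2, for all $T\ge T_0$ and all $k\ge1$, every linear estimator of order at most $2k$ satisfies

$$\mathcal R(\hat m)\ge cR_k .$$

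In particular, this holds for every $k$-pass estimator. Moreover, $\mathcal R(\hat m)\ge cR_\infty$ for every linear estimator, and for every estimator if the errors are Gaussian.

*Theorem 2.* Under assumptions 1–3, for all $T\ge T_0$ and all $k\ge1$, the estimator of Section 2.2 satisfies

$$\sup_{m\in\mathcal M}\sup_xE\{\hat m_k^\circ(x)-m^\circ(x)\}^2\le CR_k$$

and

$$\sup_{m\in\mathcal M}\sup_xE\{\hat m_k(x)-m(x)\}^2\le C(R_k+T^{-1}).$$

The term $T^{-1}$ can be omitted if $f$ is nondecreasing on $[0,1/2]$.

Thus the infimum $\mathcal R_k^*$ of $\mathcal R$ over $k$-pass estimators satisfies $\mathcal R_k^*\asymp R_k$, uniformly in $k$ and $f$. Undersmoothing, higher-order kernels, two-sided filters, and averaging over lags all stay within the class, so none of them improves on this order.

## 4. EFFICIENT ESTIMATION

If $\int1/f$ stays bounded, then $R_k\asymp T^{-\beta}$ for all $k$, and further passes affect only constants. This covers each fixed error process considered by Xiao et al. The following two cases behave differently. In both, assumption 1 is maintained and $\varepsilon_t$ is white noise with variance 1. Since $f$ is nondecreasing on $[0,1/2]$ in both, the conclusions also hold for estimating $m$ itself.

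*Corollary 1.* Let $u_t=(1-L)^\gamma\varepsilon_t$, where $L$ is the lag operator and $\gamma>1/2$ is fixed. Put

$$\kappa=\beta\Big(1-\frac1{2\gamma}\Big),\qquad r_\infty=\frac{2q\gamma}{q+\gamma d},\qquad r_k=r_\infty(1-\kappa^k).$$

Then $\mathcal R_k^*\asymp T^{-r_k}$ uniformly in $k$. A sequence $k=k(T)$ gives $\mathcal R^*_k=O(T^{-r_\infty})$ if and only if

$$k\ge\frac{\log\log T}{\log(1/\kappa)}-O(1).$$

The same obstruction appears among invertible processes. For $u_t=\varepsilon_t-\theta\varepsilon_{t-1}$, the GLS factor is $1-\theta^2$, which suggests a risk of order $\{(1-\theta)/T\}^\beta$ when $0\le\theta<1$.

*Corollary 2.* For these errors, uniformly in $\theta\in[0,1]$ and $k\ge1$,

$$\mathcal R_k^*\asymp\Big(\frac{1-\theta}{T}\Big)^\beta+T^{-r_k},$$

where $r_k$ is computed with $\gamma=1$. Hence $k$ passes attain the order suggested by the GLS factor if and only if $(1-\theta)T^{r_{k-1}/2}$ is bounded away from zero.

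In particular, two-pass methods keep up with the GLS factor only while $1-\theta$ is at least of order $T^{-\beta/2}$. Beyond that point their gain over one pass stays at order $T^{\beta^2/2}$, even with $\theta$ known. This is consistent with the limit theorems of Xiao et al., which hold the error process fixed.

## 5. NUMERICAL ILLUSTRATION

Table 1 evaluates the exponents in Corollary 1. The entries are computed from the formula and are not simulation results.

*Table 1. Exponent $r_k$ of the Best $k$-Pass Risk, $q=2$*

| $d$ | $\gamma$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | Limit |
|---|---|---|---|---|---|---|
| 1 | 1 | .800 | 1.120 | 1.248 | 1.299 | 1.333 |
| 1 | 2 | .800 | 1.280 | 1.568 | 1.741 | 2.000 |
| 1 | 3 | .800 | 1.333 | 1.689 | 1.926 | 2.400 |
| 4 | 1 | .500 | .625 | .656 | .664 | .667 |

Each pass closes the fraction $1-\kappa$ of the remaining gap in the exponent. Iteration matters most when the spectral zero is deep and the dimension is low.

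## 6. CONCLUSIONS

Under assumptions 1–3, the recursion (2) determines how far linear prewhitening can go in any given number of passes. For overdifferenced errors, iteration changes the rate of convergence, and no choice of smoothers or filters makes up for a missing pass when the number of passes is fixed.

Three restrictions should be kept in mind. The bounds match only up to constants. The attaining estimator uses $f$ and $q$. The bound $cR_k$ concerns estimators linear in $Y$, so it allows filters chosen with full knowledge of $f$ but does not cover filters or bandwidths selected from the responses.

## APPENDIX: PROOFS OF THEOREMS

We take $T$ large throughout. Let $\Sigma=\operatorname{var}(u_1,\dots,u_T)$. The norm $\|\cdot\|$ is Euclidean for vectors, matrices, and arrays. From (2) and $\eta/(f+\eta)\le(\eta/f)^\alpha$,

$$\eta\le H(\eta)\le B+\eta,\qquad \frac{\eta}{H(\eta)}\le B\eta^\alpha,\qquad \Phi(\eta)\le\Phi(b\eta)\le b^\beta\Phi(\eta)\quad(b\ge1).\tag{A.1}$$

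Applying the Cauchy–Schwarz inequality to the Fourier transform of $a\in\mathbb R^T$ gives $a_t^2\le a'(\Sigma+\eta I)a/H(\eta)$. Equivalently,

$$[(\Sigma+\eta I)^{-1}]_{tt}\le 1/H(\eta).\tag{A.2}$$

Put $\delta_j=\log(R_j/R_{j+1})$. Then (A.1) yields

$$\delta_0\le\log T,\qquad 0\le\delta_{j+1}\le\beta\delta_j,\qquad R_\infty=\Phi(R_\infty)\ge(BT)^{-\beta/(1-\beta+\alpha\beta)}.\tag{A.3}$$

The last inequality holds because its right side $\eta_*$ satisfies $\Phi(\eta_*)\ge\eta_*$. Since $1/\beta=1+d/(2q)$, it implies $R_\infty^{-d/(2q)}\le T^{1-c}$.

### Proof of Theorem 1

Given $\mathcal X=\{x_1,\dots,x_T\}$, we have $X_t=x_{\sigma(t)}$ for a uniform random permutation $\sigma$. We decompose the weights by their degree in $\sigma$. Small risk forces the component of highest degree to be small, and this constraint is then passed down, with one application of $\Phi$ for every two degrees. Lemmas A.1 and A.2 supply the estimates, and Lemma A.3 handles large $k$.

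Let $\mathcal V_n$ be the span of the complex functions of at most $n$ values $\sigma(t)$. Let $\mathcal H_n$ be the orthogonal complement of $\mathcal V_{n-1}$ in $\mathcal V_n$, with projection $P_n$. This is the degree filtration used by Ellis, Friedgut, and Pilpel (2011).

Let $I_n$ be the set of $n$-tuples of distinct elements of $\{1,\dots,T\}$. An *array of order $n$* is a function $a(\mathbf t,\mathbf i)$ on $I_n\times I_n$, extended by zero to tuples with repetitions. Put

$$Ja=\sum_{\mathbf t\in I_n}a(\mathbf t,\sigma(\mathbf t)),\qquad \nu_n=\binom Tn^{-1}.$$

The range of $J$ is $\mathcal V_n$. Call $(t_j,i_j)$ the $j$th slot, and let $\operatorname{Sym}$ average over permutations of the slots, so that $J\operatorname{Sym}a=Ja$.

Let $\partial_j$ sum out $t_j$, let $\partial_j'$ sum out $i_j$, and set

$$\Delta(a)^2=\sum_j(\|\partial_ja\|^2+\|\partial'_ja\|^2).$$

An array is *harmonic* if $\Delta(a)=0$. The orthogonal projection $\Pi$ onto harmonic arrays commutes with $\operatorname{Sym}$. Harmonic representations are a standard tool for sampling without replacement (see Filmus and Mossel 2019); we prove the version needed here.

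*Lemma A.1.* Let $a$ have order $n$, where $1\le n\le T/4$.

(a) If $a$ is symmetric and harmonic, then $Ja\in\mathcal H_n$ and $\nu_n\|a\|^2\le E|Ja|^2\le2\nu_n\|a\|^2$.

(b) In general, $\|a-\Pi a\|^2\le2\Delta(a)^2/T$. Also $Ja=J\Pi a+Ja^-$ for an array $a^-$ of order $n-1$ with $\|a^-\|^2\le8n\Delta(a)^2/T$.

(c) We have $P_nJa=J\operatorname{Sym}\Pi a$ and $E|P_nJa|^2\le2\nu_n\|a\|^2$. Every element of $\mathcal H_n$ is represented by a symmetric harmonic array.

*Proof of Lemma A.1.* (a) Write $(x)_r$ for the falling factorial. Condition on $\sigma(\mathbf s)=\mathbf i$, where $\mathbf s,\mathbf i\in I_l$ and $l\le n$. Group the terms of $Ja$ by the set $D$ of slots whose time index is outside $\mathbf s$. For those slots, the conditional expectation sums over time indices outside $\mathbf s$ and design indices outside $\mathbf i$, with the factor $1/(T-l)_{|D|}$.

By harmonicity, each of these $2|D|$ sums equals minus the sum over the complementary set. All $n$ time indices then lie in $\mathbf s$. The result is zero if $l<n$, so $Ja\in\mathcal H_n$. For $l=n$, symmetry gives

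$$E\{Ja\mid\sigma(\mathbf s)=\mathbf i\}=n!\sum_{D}\frac1{(T-n)_{|D|}}\sum_{\varrho}a(\mathbf s,\mathbf i\circ\varrho),$$

where $\varrho$ ranges over the permutations of $D$. The inner sum is $|D|!$ times an orthogonal projection of $a$. Multiply by $\overline{a(\mathbf s,\mathbf i)}/(T)_n$ and sum over $\mathbf s,\mathbf i$. The term $D=\emptyset$ contributes $\nu_n\|a\|^2$, and all terms are nonnegative. The upper bound follows from $\sum_r(n)_r/(T-n)_r\le\sum_r3^{-r}<2$.

(b) The operator $E_j=\partial_j^*\partial_j/(T-n+1)$ is an orthogonal projection. Fix all indices except $t_j$ and $t_l$, and put $\epsilon=1/(T-n+1)$. The range of $E_j+E_l$ is then spanned by the constants and the functions $g(t_j)\pm g(t_l)$ with $g$ centered on the available values. Their eigenvalues are $2$ and $1\mp\epsilon$. Hence $E_jE_l+E_lE_j\ge-\epsilon(E_j+E_l)$.

Summing over pairs, as in the gap argument of Fannes, Nachtergaele, and Werner (1992), gives $(\sum E_j)^2\ge\{1-(n-1)\epsilon\}\sum E_j$. So the nonzero eigenvalues of $\sum_j\partial_j^*\partial_j$ are at least $T-2n+2\ge T/2$. The same holds for $\sum_j\partial_j'^*\partial_j'$. These two operators commute, so it also holds for their sum $\Lambda$.

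The kernel of $\Lambda$ consists of the harmonic arrays, which proves the first claim. We can also write $a-\Pi a=\Lambda z$ with $\Delta(z)\le2\Delta(a)/T$. Because $\sigma$ is a bijection,

$$J(\partial_j^*\partial_jz)=J(\partial_j'\partial_jz),\qquad J(\partial_j'^*\partial_j'z)=J(\partial_j\partial_j'z).$$

Let $a^-$ be the sum of the $2n$ arrays on the right. Each $\partial_j$ and $\partial_j'$ has operator norm at most $\sqrt T$, so $\|a^-\|^2\le2nT\Delta(z)^2$.

Part (c) follows from (a) and (b). ∎

Next, let $\mathcal G$ be a family of $K$ complex functions on $\{1,\dots,T\}$, and write $\operatorname{av}$ for the average over $g\in\mathcal G$. Suppose that

$$\sum_ig(i)=0,\quad |g|\le2,\quad \operatorname{av}\|g\|^2\ge \frac T2,\quad \sum_{g}\Big|\sum_ig(i)z_i\Big|^2\le6BT\|z\|^2\ \ (z\in\mathbb C^T).\tag{A.4}$$

Write $[g,w]=\sum_tg(\sigma(t))w_t$. Multiplication by $g(\sigma(t))$ and its adjoint each raise degree by at most one. So if all $w_t\in\mathcal H_n$, then $[g,w]$ has components only in degrees $n-1$, $n$, and $n+1$.

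*Lemma A.2.* Let $1\le n\le\log T$, and let $w_1,\dots,w_T\in\mathcal H_n$ be real. Put $N=E\|w\|^2$, $U=E(\mathbf 1'w)^2$, and $V=Ew'\Sigma w$. Then:

(a) $\operatorname{av}E|P_{n-1}[g,w]|^2\le CnT(V+\eta N)/\{KH(\eta)\}$ for every $\eta>0$.

(b) $E|P_n[g,w]|^2\le Cn^2(N+U)$ for every $g\in\mathcal G$.

(c) If $K\ge24Bn$, then $N\le C\operatorname{av}E|P_{n+1}[g,w]|^2+CU+Cn^{1/\alpha}V$.

*Proof of Lemma A.2.* (a) Write $P_{n-1}[g,w]=Ja_g$ with $a_g$ symmetric and harmonic (a scalar if $n=1$). Put

$$\mathcal S=\sum_gE|Ja_g|^2,\qquad z_t=P_n\sum_g\bar g(\sigma(t))Ja_g .$$

Then $\mathcal S=E\sum_tw_t\bar z_t$. For $y\in\mathbb R^T$, the variable $y'z$ is $P_nJ$ applied to the array $y_{t_0}\sum_g\bar g(i_0)a_g(\mathbf t,\mathbf i)$ on $I_n\times I_n$, because terms with $t_0\in\mathbf t$ have degree below $n$. By Lemma A.1 and the adjoint form of the last inequality in (A.4),

$$E|y'z|^2\le2\nu_n\,6BT\|y\|^2\mathcal S/\nu_{n-1}\le Cn\|y\|^2\mathcal S .$$

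Apply this to the columns of $(\Sigma+\eta I)^{-1/2}$ and use (A.2). This gives $Ez^*(\Sigma+\eta I)^{-1}z\le CnT\mathcal S/H(\eta)$. By Cauchy–Schwarz, $\mathcal S^2\le(V+\eta N)\,CnT\mathcal S/H(\eta)$, which proves (a).

(b) Write $w_t=JW_t$ with $W_t$ real, symmetric, and harmonic. Put $\|W\|^2=\sum_t\|W_t\|^2$ and $W_+=\sum_tW_t$. By Lemma A.1,

$$N/2\le\nu_n\|W\|^2\le N,\qquad \nu_n\|W_+\|^2\le U.$$

We have $[g,w]=Jb_g+Jd_g$ for the following arrays, of orders $n+1$ and $n$:

$$b_g((t_0,\mathbf t),(i_0,\mathbf i))=g(i_0)W_{t_0}(\mathbf t,\mathbf i),\qquad d_g(\mathbf t,\mathbf i)=\sum_{j=1}^ng(i_j)W_{t_j}(\mathbf t,\mathbf i).$$

Here $\|d_g\|^2\le4n\|W\|^2$. For $1\le j\le n$, harmonicity of the $W_t$ and centering of $g$ give

$$\begin{aligned}
\partial_0b_g&=g(i_0)\Big(W_+-\sum_{l=1}^nW_{t_l}\Big)(\mathbf t,\mathbf i), &\qquad \partial_jb_g&=-g(i_0)W_{t_0}(\mathbf t,\mathbf i)\big|_{t_j=t_0},\\
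\partial_0'b_g&=-W_{t_0}(\mathbf t,\mathbf i)\sum_{l=1}^ng(i_l), &\qquad \partial_j'b_g&=-g(i_0)W_{t_0}(\mathbf t,\mathbf i)\big|_{i_j=i_0}.
\end{aligned}$$

Reading row by row, the squared norms are at most $8T(\|W_+\|^2+n\|W\|^2)$, $4T\|W\|^2$, $4n^2\|W\|^2$, and $4\|W\|^2$. Therefore

$$\nu_n\Delta(b_g)^2\le CTn(N+U).\tag{A.5}$$

By Lemma A.1, $P_n[g,w]=P_nJ(b_g^-+d_g)$, and (b) follows from parts (b) and (c) of that lemma.

(c) Let $\tilde W_{t_0}(\mathbf t,\mathbf i)=W_{t_0}(\mathbf t,\mathbf i)1\{t_0\notin\mathbf t\}$. Let $\tilde b_g=g(i_0)\tilde W_{t_0}(\mathbf t,\mathbf i)$, where now $i_0\in\mathbf i$ is allowed. Then $\|\tilde b_g-b_g\|^2\le4n\|W\|^2$. By (A.5) and Lemma A.1(b),

$$\nu_n\|\tilde b_g-\Pi b_g\|^2\le Cn(N+U).$$

Since $\tilde b_g$ is symmetric in slots $1,\dots,n$,

$$(n+1)\|\operatorname{Sym}\tilde b_g\|^2=\|g\|^2\|\tilde W\|^2+n\xi_g,$$

where $\xi_g$ is the inner product of $\tilde b_g$ with its image under the exchange of slots 0 and 1. Define $Z_g(t_0,t_1,\cdot)=\sum_{i_1}\bar g(i_1)\tilde W_{t_0}(\mathbf t,\mathbf i)$, the dot standing for slots $2,\dots,n$. Then

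$$\xi_g=\sum Z_g(t_0,t_1,\cdot)\overline{Z_g(t_1,t_0,\cdot)}.$$

By (A.4), $\operatorname{av}|\xi_g|\le\operatorname{av}\|Z_g\|^2\le6BT\|\tilde W\|^2/K$. Thus $(n+1)\operatorname{av}\|\operatorname{Sym}\tilde b_g\|^2\ge T\|\tilde W\|^2/4$. Now $P_{n+1}[g,w]=J\operatorname{Sym}\Pi b_g$ and $\nu_{n+1}=\nu_n(n+1)/(T-n)$, so

$$\operatorname{av}E|P_{n+1}[g,w]|^2\ge\tfrac18\nu_n\|\tilde W\|^2-Cn^2(N+U)/T.\tag{A.6}$$

It remains to restore the entries removed from $W$. Take $\eta=(2nB)^{-1/\alpha}$, so that $n\eta/H(\eta)\le1/2$ by (A.1). For $y\in\mathbb R^T$, (A.2) gives $\sum_{t\in\mathbf t}y_t^2\le(y'\Sigma y/\eta+\|y\|^2)/2$. Hence

$$\|y\|^2\le2\sum_{t\notin\mathbf t}y_t^2+y'\Sigma y/\eta.$$

Apply this to $y=(W_t(\mathbf t,\mathbf i))_{t\le T}$ and sum over $(\mathbf t,\mathbf i)$. Lemma A.1(a), applied to the coordinates of $\Sigma^{1/2}w$, gives $\nu_n\sum y'\Sigma y\le V$. Therefore

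$$N/2\le2\nu_n\|\tilde W\|^2+(2nB)^{1/\alpha}V.$$

Combine this with (A.6) and absorb the term $Cn^2N/T$. ∎

*Lemma A.3.* If the errors are Gaussian, then every estimator has $\mathcal R(\hat m)\ge cR_\infty$.

*Proof of Lemma A.3.* Put $\eta=R_\infty$. Let $K$ be the least $d$th power of an integer with $K\ge8T\eta/H(\eta)=8\eta^{-d/(2q)}$. On $K$ congruent cubes place rescaled copies $\psi_b$ of a fixed smooth bump, with disjoint supports, $|\psi_b|\le1$, $\int\psi_b=0$, and $\int\psi_b^2=c/K$. Then $\sum_b\theta_b\psi_b\in\mathcal M$ whenever $\max|\theta_b|\le c\sqrt\eta$. Give $\theta$ a product squared-cosine prior on this cube. Its information matrix is $C\eta^{-1}I$.

Let $\Psi=(\psi_b(X_t))_{t,b}$. The van Trees inequality (Van Trees 1968; Gill and Levit 1995) bounds the Bayes error matrix below by the inverse of the sum of the sample and prior information matrices. Applying it conditionally on the regressors, together with Bessel's inequality, gives

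$$\mathcal R(\hat m)\ge cK^{-1}E\operatorname{tr}(\Psi'\Sigma^{-1}\Psi+C\eta^{-1}I)^{-1}.$$

Write $\Sigma^{-1}=A_1+A_2$, where $A_1$ corresponds to the eigenvalues of $\Sigma$ below $\eta$. By (A.2), $\operatorname{rank}A_1\le2T\eta/H(\eta)\le K/4$ and $\operatorname{tr}A_2\le2T/H(\eta)\le K/(4\eta)$.

The matrix $E\Psi$ has rank at most one, and $\Psi_0=\Psi-E\Psi$ has independent rows. Thus $E\operatorname{tr}\Psi_0'A_2\Psi_0\le K/(4\eta)$. With probability at least $1/2$, at most $K/4$ eigenvalues of $\Psi_0'A_2\Psi_0$ exceed $2/\eta$. On that event, the quadratic form $\Psi'\Sigma^{-1}\Psi$ is at most $2/\eta$ on a subspace of dimension at least $K/2-1\ge K/4$. The trace in the display is then at least $cK\eta$. ∎

The risk of a linear estimator depends on the errors only through $\Sigma$, so Lemma A.3 proves the last sentence of the theorem. If $\delta_{k-1}<1$, then (A.3) gives $R_k\le CR_\infty$, and the first claim follows too. From now on assume $\delta_{k-1}\ge1$. By (A.3),

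$$k=O(\log\log T),\qquad\delta_{k-1-i}\ge\beta^{-i}\quad(0\le i<k).\tag{A.7}$$

*Choice of scales.* Let $\tau_n=C_1n^{C_1}$, with $C_1$ a large constant. Set $\eta_{2k+1}=1$, and define

$$\eta_n=\frac{\eta_{n+1}}{\tau_n}\quad(n=2k,\,2k-1),\qquad \eta_n=\frac{\min\{\eta_{n+1},\Phi(\eta_{n+2})\}}{\tau_n}\quad(1\le n\le2k-2).$$

Let $K_n$ be the least $d$th power of an integer that is at least

- $24Bn$, for $n=2k-1,2k$;
- $\Phi(\eta_{n+2})^{-d/(2q)}$, for $1\le n\le2k-2$;
- $\Phi(\eta_1)^{-d/(2q)}$, for $n=0$.

In the last two cases, with $\eta$ the corresponding argument of $\Phi$,

$$K_n^{2q/d}+\frac{T}{K_nH(\eta)}\le\frac C{\Phi(\eta)}.\tag{A.8}$$

By induction, $1\ge\eta_n\ge R_\infty/\prod_{l=n}^{2k}\tau_l$, and the product is $T^{o(1)}$ by (A.7). Hence $24B\max(n,1)\le K_n\le T^{1-c}$ for every $n$.

*Test functions.* Let $\Omega_n=\{1,\dots,K_n^{1/d}\}^d$ and $e_\omega(x)=\exp(2\pi\mathrm i\,\omega'x)$. Put $g_\omega=e_\omega-T^{-1}\sum_te_\omega(X_t)$.

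We use the matrix Chernoff bound (Tropp 2012) in the following form. Suppose independent positive semidefinite $K\times K$ matrices each have operator norm at most $b$, and their expected sum is at most $\mu I$. Then their sum is at most $6\mu I$, except with probability $K(e/6)^{6\mu/b}$.

Apply this to the Gram matrix of the $e_\omega$ at the design points, over the largest $\Omega_n$, with $b=K=\max_nK_n$ and $\mu=BT$. With probability at least $1/2$, the Gram matrix is at most $6BT\,I$. Centering does not increase its norm, and $\operatorname{av}|T^{-1}\sum_te_\omega(X_t)|^2\le6B/K_n\le1/4$. So on this event, which depends only on $\mathcal X$, every family $\{i\mapsto g_\omega(x_i):\omega\in\Omega_n\}$ satisfies (A.4).

Let $w=w(x)$ be the weights of $\hat m^\circ$. Given $\mathcal X$, they lie in $\mathcal V_{2k}$. Define the bias functional $b(g)=\sum_tw_tg(X_t)-g^\circ(x)$ and

$$Q=E\Big[w'\Sigma w+b(1)^2+\sum_{n=0}^{2k}\frac{K_n^{-2q/d}}{(n+1)^2}\operatorname*{av}_{\omega\in\Omega_n}|b(e_\omega)|^2\,\Big|\,\mathcal X\Big].$$

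The class $\mathcal M$ contains the constant 1 and the real and imaginary parts of $cK_n^{-q/d}e_\omega$, $\omega\in\Omega_n$. Therefore $\int EQ\,dx\le C\mathcal R(\hat m)$. It suffices to show that $Q\ge cR_k$ for each $x$ and each $\mathcal X$ in the event above. Fix both.

*Descent through the degrees.* Put $w^{(n)}=P_nw$ and $N_n=E\|w^{(n)}\|^2$, so that $N_n=0$ for $n>2k$. By orthogonality, the quantities $U$ and $V$ of Lemma A.2 are at most $Q$ for each $w^{(n)}$. For $g=g_\omega$ with $\omega\in\Omega_n$, we have $\operatorname{av}E|b(g)|^2\le C(n+1)^2K_n^{2q/d}Q$ and

$$P_{n+1}[g,w^{(n)}]=P_{n+1}b(g)-P_{n+1}[g,w^{(n+1)}]-P_{n+1}[g,w^{(n+2)}].$$

Apply Lemma A.2(c) to the left side, and parts (b) and (a) to the last two terms. For $1\le n\le2k$ and any $\eta>0$,

$$N_n\le Cn^C\Big\{K_n^{2q/d}Q+N_{n+1}+\frac{T}{K_nH(\eta)}(Q+\eta N_{n+2})\Big\},$$

where the last term is absent for $n\ge2k-1$. The constants here do not depend on $C_1$. Take $\eta=\eta_{n+2}$ and use (A.8). For $C_1$ large enough, downward induction gives $N_n\le Q/\eta_n$.

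At degree zero, centering gives $[g_\omega,w^{(0)}]=0$, and so

$$e_\omega(x)=P_0[g_\omega,w^{(1)}]-P_0b(g_\omega).$$

The left side has modulus 1. Average its square over $\Omega_0$, and use Lemma A.2(a) with $\eta=\eta_1$ together with (A.8). This gives $Q\ge c\Phi(\eta_1)$.

*Uniformity in $k$.* It remains to show that $\eta_1\ge cR_{k-1}$. For $i<k$, the definitions imply

$$\eta_{2i-1}\ge\tau_{2i}^{-2}\min\{\eta_{2i+1},\Phi(\eta_{2i+1})\}.$$

Let $L_i=\max\{0,\log(R_{k-i}/\eta_{2i-1})\}$. By (A.1) and (A.7),

$$L_k\le2\log\tau_{2k},\qquad L_i\le2\log\tau_{2i}+\max\{L_{i+1}-\beta^{-i},\ \beta L_{i+1}\}.$$

Choose a constant $i_1$ such that $2\log\tau_{2i}\le\min\{\beta^{-i},(1-\beta)i\}-1$ for all $i\ge i_1$. Downward induction gives $L_i\le i$ for $i_1\le i\le k$. Consequently $L_1\le i_1+2\sum_{i\le i_1}\log\tau_{2i}\le C$. Hence $Q\ge c\Phi(\eta_1)\ge cR_k$. ∎

### Proof of Theorem 2

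By (A.3), $R_{\bar k}\le CR_\infty$, so we may take $k\le\bar k$. Then $T_j\ge T/(\log T)^C$. By induction, $\rho_j$ is nonincreasing and $\rho_j\ge R_j$. The partitions are therefore nested, and $Th_j^d\ge T^c$. Iterating (A.1) gives

$$\log(\rho_k/R_k)\le\sum_{i\ge0}\beta^i\{\log A+(i+2)\log2\}.$$

It thus suffices to prove the bounds with $\rho_k$ in place of $R_k$. Bernstein's inequality gives $\Pr(\mathcal E^c)\le\exp(-T^c)$, and $\hat m_k=0$ on $\mathcal E^c$, so that event is negligible. Below, the constants $C$ do not depend on $A$, although $T_0$ may.

*Lemma A.4.* In pass $j$, put $n=T_j$ and $\eta=\rho_{j-1}$. Then $\operatorname{tr}G\ge cn/H(\eta)$ and $v'Mv\le C/n$. If $f$ is nondecreasing on $[0,1/2]$, then $v'Mv\le CH(\eta)/n$.

*Proof of Lemma A.4.* The ratio $\eta/H(\eta)$ increases with $\eta$, so

$$\eta/H(\eta)\ge R_\infty^{1-1/\beta}/T\ge R_1^{1-1/\beta}/T\ge cT^{-\beta}.$$

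With $b=T^{-(1+\beta)/2}$, it follows that $b/\eta=o(1/H(\eta))$ and $nb\ge T^c$.

Fix a smooth nonzero taper $\psi$ supported in $(0,1)$, with $0\le\psi\le1$. Put $y_\lambda=(\psi(t/n)e^{2\pi\mathrm it\lambda})_{t\le n}$ and $Z=\|y_\lambda\|^2\asymp n$. The window $\chi(\lambda)=|\mathbf 1'y_\lambda|^2/Z$ is a probability density. By summation by parts, its mass outside $[-b,b]$ decreases faster than any power of $T$. Hence $(f*\chi)(\lambda)\le\sup_{|\mu|\le b}f(\lambda+\mu)+\eta$.

Since $\int y_\lambda y_\lambda^*\,d\lambda\le I$ and $y_\lambda^*M^{-1}y_\lambda\ge Z^2/y_\lambda^*My_\lambda$,

$$\operatorname{tr}M^{-1}\ge Z\int\frac{d\lambda}{(f*\chi)(\lambda)+\eta}\ge\frac Z2\Big\{\frac1{H(\eta)}-\frac{2Bb}\eta\Big\}.$$

The last step uses assumption 3: at distance more than $b$ from the ends of a monotone piece, the supremum is a translate of $f$. Finally, $\operatorname{tr}G\ge\operatorname{tr}M^{-1}-1/\eta$ and $1/\eta=o(n/H(\eta))$. This proves the first claim.

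The vector $v$ minimizes $y'My$ subject to $\mathbf 1'y=1$. Comparison with $y_0/\mathbf 1'y_0$ gives $v'Mv\le C\{(f*\chi)(0)+\eta\}/n\le C/n$. In the monotone case, $(f*\chi)(0)\le f(b)+\eta$. Moreover, $1/H(\eta)\le2b/\eta+1/\{f(b)+\eta\}$, so $f(b)+\eta\le2H(\eta)$. ∎

Condition on a design $\mathcal X$ in $\mathcal E$. We show by induction that there are random variables $\zeta_j$, not depending on $x$, with

$$\sup_xE\{\hat m_j(x)-m(x)-\zeta_j\}^2\le\rho_j.\tag{A.9}$$

For $j=0$, take $\zeta_0=0$. For the inductive step, write $n=T_j$, $h=h_j$, $\eta=\rho_{j-1}$, and $e=\hat m_{j-1}-m$. Put

$$\epsilon=H(\eta)/(nh^d)\le C\rho_j/A.$$

Let $\mathcal F$ be generated by $\mathcal X$, all the errors, and the regressors in earlier blocks. Each smoother reproduces the preceding fit, so $e$ is $\mathcal F$-measurable. Given $\mathcal F$, the regressors in block $j$ are sampled without replacement from the $N\ge T/2$ unused design points.

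Write $\langle g\rangle$ for the average of $g$ over these points, and $\tilde g=g-\langle g\rangle$. In matrix products, functions are evaluated at the regressors of block $j$, and $u$ is restricted to that block. We use the elementary bound $E\{(y'\tilde g)^2\mid\mathcal F\}\le2\|y\|^2\langle\tilde g^2\rangle$ for $\mathcal F$-measurable $y$ and $g$.

Fix $x$. The smoother weight $\ell(y)=h^{-d}\varphi(x)'\Gamma^{-1}\varphi(y)$ is bounded by $Ch^{-d}$. It is supported on the cube containing $x$, which holds at most $CTh^d$ design points. The inductive hypothesis gives $\sup_yE\tilde e(y)^2\le6\eta$. Bounding averages over unused points by twice the averages over all points, we obtain

$$\langle\tilde\ell^2\rangle\le Ch^{-d},\qquad E\langle\tilde e^2\rangle\le C\eta,\qquad E\langle\tilde\ell^2\tilde e^2\rangle\le C\eta h^{-d}.\tag{A.10}$$

Since $G\mathbf 1=0$ and $v'\mathbf 1=1$, the choice $\zeta_j=v'(u-\tilde e)$ gives

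$$\hat m_j(x)-m(x)-\zeta_j=\frac{\tilde\ell'Gu}{\operatorname{tr}G}+\Big\{\tilde e(x)-\frac{\tilde\ell'G\tilde e}{\operatorname{tr}G}\Big\}.\tag{A.11}$$

The identity $GMG=G$ implies $E\|Gu\|^2+\eta\|G\|^2=\operatorname{tr}G$. By Lemma A.4, the first term of (A.11) therefore has second moment at most $Ch^{-d}/\operatorname{tr}G\le C\epsilon$.

*Conditional variance of the second term.* The diagonal part of $\tilde\ell'G\tilde e$ has conditional variance at most $2\|G\|^2\langle\tilde\ell^2\tilde e^2\rangle$. The off-diagonal part is $Ja$ for a permutation of the $N$ unused points, where $a((s,t),(i,i'))=G_{st}\tilde\ell(x_i)\tilde e(x_{i'})$ and $G$ is extended by zero. The rows of $G$ sum to zero and both functions are centered, so

$$\|a\|^2+\Delta(a)^2\le5N^2\|G\|^2\langle\tilde\ell^2\rangle\langle\tilde e^2\rangle .$$

By Lemma A.1, with $N$ in place of $T$, the conditional variance of $Ja$ is

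$$E\{|P_2Ja|^2+|P_1Ja^-|^2\mid\mathcal F\}\le C\|G\|^2\langle\tilde\ell^2\rangle\langle\tilde e^2\rangle.$$

By (A.10), the expected conditional variance of the term in braces in (A.11) is at most $C\eta h^{-d}\|G\|^2/(\operatorname{tr}G)^2\le C\epsilon$.

*Conditional mean of the second term.* Since $\sum_{s\ne t}G_{st}=-\operatorname{tr}G$, this mean equals

$$\tilde e(x)-\frac N{N-1}\langle\ell\tilde e\rangle.$$

On the cube containing $x$, Taylor's theorem gives $\tilde e=\varphi'\vartheta+O(h^q)$ for an $\mathcal F$-measurable vector $\vartheta$. Integrating over the cube shows that $E\|\vartheta\|^2\le C\eta$. Put $\Gamma^*=N(N-1)^{-1}h^{-d}\langle\varphi\varphi'\rangle$. The conditional mean is then bounded in absolute value by

$$Ch^q+C\|\Gamma-\Gamma^*\|\,\|\vartheta\|.$$

For $j=1$, we have $\|\Gamma-\Gamma^*\|\le C/T$. For $j\ge2$ we use Bernstein's inequality, which remains valid for sampling without replacement (Hoeffding 1963, thm. 4). It gives

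$$\|\Gamma-\Gamma^*\|^2\le C(\log T)^2/(Th^d)$$

except on an event, determined by the regressors, of probability at most $C\exp\{-(\log T)^2\}$. Also, $\eta\le\rho_1\le T^{-c}$, so $\eta(\log T)^2\le H(\eta)$ by (A.1).

To handle the exceptional event, note that $\|G\|\le\operatorname{tr}G$ and $\eta\|v\|^2\le v'Mv\le C$. Each pass therefore satisfies $\sup|\hat m_l|\le T^C(\sup|\hat m_{l-1}|+\max_t|Y_t|)$, and so $E(\|\vartheta\|^2\mid X_1,\dots,X_T)\le T^{Ck}$. As $k=O(\log\log T)$, the exceptional event contributes less than any power of $1/T$. For every $j$, the conditional mean thus has second moment at most $C(h^{2q}+\epsilon)$.

Altogether, (A.11) has second moment at most $C\rho_j/A$. Taking $A\ge C$ proves (A.9). Subtracting the integral over $x$ removes $\zeta_k$ and gives the first assertion of the theorem.

In the last pass, $E\zeta_k^2\le2E(v'u)^2+4\|v\|^2E\langle\tilde e^2\rangle\le Cv'Mv$. The remaining assertions follow from Lemma A.4, because $T_k=\lfloor T/2\rfloor$ and $H(\rho_{k-1})/T_k\le\rho_k$. ∎

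### Proofs of the Corollaries

For Corollary 1, $f(\lambda)=|2\sin\pi\lambda|^{2\gamma}$ satisfies assumptions 2 and 3 with $\alpha=1/(4\gamma)$. Also $H(\eta)\asymp\eta^{1-1/(2\gamma)}$ for $\eta\le1$. Thus

$$\log R_k=-\beta\log T+\kappa\log R_{k-1}+O(1).$$

The remainders sum geometrically, and $\beta/(1-\kappa)=r_\infty$, so $R_k\asymp T^{-r_k}$ uniformly in $k$. The ratio $T^{r_\infty-r_k}$ is bounded exactly when $\kappa^k\log T$ is bounded.

For Corollary 2, the assumptions hold with $\alpha=1/4$, uniformly in $\theta$. For $\eta\le1$,

$$H(\eta)=\big[\{(1-\theta)^2+\eta\}\{(1+\theta)^2+\eta\}\big]^{1/2}\asymp\max(1-\theta,\sqrt\eta).$$

Put $\bar R_k=\max[\{(1-\theta)/T\}^\beta,T^{-r_k}]$. The quantity $\{(1-\theta)/T\}^{\beta/2}$ is a weighted geometric mean of $1-\theta$ and $T^{-r_\infty/2}$, so it does not exceed their maximum. It follows that $\bar R_0=1$ and

$$\bar R_k=\{\max(1-\theta,\bar R_{k-1}^{1/2})/T\}^\beta\asymp\Phi(\bar R_{k-1}).$$

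The last inequality in (A.1) then gives $R_k\asymp\bar R_k$ uniformly in $k$ and $\theta$. The threshold follows from $r_k=\beta(1+r_{k-1}/2)$. ∎
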